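# The Functional Sieve Bootstrap under Local Alternatives: A Counterexample and a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Paparoditis, Wegner and Wendler calibrate the functional CUSUM test by the functional sieve bootstrap (FSB). They state that the FSB still estimates the null distribution if the mean changes by $n^{-r}\mu$ with $r>1/4$. We show that, under their assumptions, no exponent $r<1/2$ has this property. For every $r\in[0,1/2)$ we construct an example satisfying all these assumptions in which, along a subsequence of sample sizes, the bootstrap statistic diverges as fast as the test statistic. Along this subsequence the power tends to zero at all sufficiently small levels, and at all levels up to 15% if the change is early or late enough. We then add the assumptions that the spectral density operator dominates a multiple of the covariance operator and that the maximal linear correlations decay fast enough. In this class the FSB is valid for all $r\ge 1/12$. The exponent $1/12$ is sharp, already for independent Gaussian curves.

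## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process in $\mathcal H=L^2[0,1]$, and suppose that we observe
$$Y_t=X_t+\mu_n1\{t>k^*\},\qquad t=1,\dots,n,\qquad k^*=\lfloor n\tau\rfloor, \tag{1}$$
with $\tau\in(0,1)$ and $\mu_n\in\mathcal H$. The hypothesis $\mu_n=0$ is commonly tested with
$$T_n=\max_{1\le k<n}\frac1{\sqrt n}\Big\|\sum_{t=1}^kY_t-\frac kn\sum_{t=1}^nY_t\Big\| .$$
Under this hypothesis and weak dependence, $T_n$ converges in law to $\sup_{u\in[0,1]}\|W(u)-uW(1)\|$. Here $W$ is a Brownian motion whose covariance operator $C_W$ is the unknown long-run covariance of the process. Sharipov, Tewes and Wendler (2016) obtain critical values from a block bootstrap. Paparoditis, Wegner and Wendler (2024), henceforth PWW, use the FSB of Paparoditis (2018), which fits a vector autoregression of order $p$ to the first $m$ principal component scores.

The FSB is applied to the observations without removing the change, so its behavior under alternatives needs separate study. For $\mu_n=n^{-r}\mu$, Theorem 3.1 of PWW states that the bootstrap partial sum process still converges to $W$ if $r>1/4$. Their Corollary 3.2 deduces consistency of the test for $1/4<r<1/2$. To our knowledge this is the widest range in the literature. The exponent $1/4$ is the point at which the effect of the change on the sample covariance operator equals the sampling error. This paper asks whether it is the true limit of the method.

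Several related effects are known. A neglected level shift pushes fitted autoregressive roots towards one (Perron, 1990; Hillebrand, 2004). This causes non-monotonic power of scalar tests as the shift grows (Vogelsang, 1999; Crainiceanu and Vogelsang, 2007). Sample principal components turn towards the direction of a change, which is usually regarded as a gain in power (Aston and Kirch, 2012; Torgovitski, 2015). We show that for functional data the first effect can be fully present for changes that shrink to zero, and that the second can trigger it.

Our first aim is to show that under the assumptions of PWW the FSB can fail for every $r<1/2$, that is, in the whole range in which $T_n$ diverges. In particular, their Theorem 3.1 and Corollary 3.2 do not hold as stated. Our second aim is to find the correct exponent once nearly deterministic relations between the curves at different times are excluded. Under Assumption 3.1 below, which covers independent data, this exponent is exactly $1/12$. Both counterexamples fail along a subsequence of sample sizes and use deterministic $m$ and $p$. They make no claim about the results of PWW under the null hypothesis.

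Section 2 describes the procedure and states the counterexample. Section 3 establishes the exponent $1/12$. All proofs are in the appendix.

## 2 Notation and Main Result

We take $\mathbb EX_t=0$, since the procedure is translation invariant. Let $C_h=\mathbb E\,X_0\otimes X_h$, where $x\otimes y=\langle x,\cdot\rangle y$. Put $\mathcal F_\omega=(2\pi)^{-1}\sum_hC_he^{-ih\omega}$ and $C_W=\sum_hC_h$. The eigenvalues of $C_0$ are $\lambda_1>\lambda_2>\dots$, with eigenfunctions $v_j$, and the scores are $\xi_{j,t}=\langle X_t,v_j\rangle$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_N$.

For any series $f$ with sample mean $\bar f$, let $\dot f_t=(f_t-\bar f)1\{1\le t\le n\}$, $t\in\mathbb Z$. Sums over $t$ without limits run over $\mathbb Z$. We write $|f|_2^2=\sum_t\|f_t\|^2$ and $\Delta f_t=f_t-f_{t-1}$. Let $s_t$ be the dotted version of $1\{t>k^*\}$, so that $\dot Y_t=\dot X_t+s_t\mu_n$.

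### 2.1 The FSB procedure

**Step 1:** Let $\hat P$ be the projection onto the first $m$ eigenfunctions of $\hat C_0=n^{-1}\sum_t\dot Y_t\otimes\dot Y_t$. Put $z_t=\hat P\dot Y_t$ and $\hat U_t=\dot Y_t-z_t$.

**Step 2:** Fit a VAR($p$) to $z_1,\dots,z_n$ by the Yule–Walker method. Equivalently, choose $\hat A_1,\dots,\hat A_p$ to minimize $|\hat e|_2$, where $\hat e_t=z_t-\sum_j\hat A_jz_{t-j}$, $t\in\mathbb Z$.

**Step 3:** Let the $I_t$ be i.i.d. uniform on $\{p+1,\dots,n\}$, and let $e_t^*$ be $\hat e_{I_t}$ minus its conditional mean. Let $z_t^*$ be the stationary solution of $z_t^*=\sum_j\hat A_jz^*_{t-j}+e_t^*$. Put $Y_t^*=z_t^*+U_t^*$, with the $U_t^*$ drawn i.i.d. from $\hat U_1,\dots,\hat U_n$.

**Step 4:** Let $Z_n^*(u)=n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}Y_t^*$, and let $T_n^*$ be the CUSUM statistic of the $Y_t^*$. Reject if $T_n\ge C^*_{1-\alpha}$, the conditional $(1-\alpha)$-quantile of $T_n^*$.

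PWW leave the starting values in Step 3 open. We follow Paparoditis (2018, Section 3.2). The fit in Step 2 is unique and stable whenever $\mathbf z_t=(z_t,\dots,z_{t-p+1})$ has a nonsingular sample covariance matrix (Brockwell and Davis, 1991, Chapter 11). We also use the optimality of principal components:
$$|\hat U|_2\le|(I-P)\dot Y|_2\quad\text{for every orthogonal projection }P\text{ of rank }m. \tag{2}$$

### 2.2 Bootstrap failure

Let $A_j(m)$ and $e_t(m)$ be the coefficients and innovations of the VAR($\infty$) representation of the first $m$ scores. Let $\delta_m$ be the lower bound of their spectral density matrix. The next two assumptions are those of PWW.

**Assumption 2.1.**

(i) The process is purely nondeterministic and $L^4$-$M$-approximable. The latter means that $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. $\varepsilon_t$, that $\mathbb E\|X_0\|^4<\infty$, and that $\sum_M(\mathbb E\|X_0-X_0^{(M)}\|^4)^{1/4}<\infty$. Here $X_0^{(M)}$ uses independent copies of $\varepsilon_{-M},\varepsilon_{-M-1},\dots$. Moreover $\sum_h(1+|h|)\|C_h\|_N<\infty$, and the fourth order cumulant operators have summable nuclear norms.

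(ii) $\ker\mathcal F_\omega=\{0\}$ for all $\omega$.

(iii) For each $K$, the distribution function of the first $K$ components of $e_t(m)$ converges to a continuous limit as $m\to\infty$.

**Assumption 2.2.** The sequences $m=m(n)$ and $p=p(n)$ increase to infinity, and:

(i) $m^3=O(p)$.

(ii) $p^7n^{-1/2}\lambda_m^{-2}\big(\sum_{j\le m}\alpha_j^{-2}\big)^{1/2}\to0$, where $\alpha_j=\min_{i\ne j}|\lambda_i-\lambda_j|$.

(iii) $\delta_m^{-1}\sum_{j>p}j\|A_j(m)\|_F\to0$.

(iv) $m^4p^2\|\tilde A-A\|_F=O_P(1)$. Here $A$ collects the coefficients of the best linear predictor of order $p$ for the first $m$ scores, and $\tilde A$ is its Yule–Walker estimator computed from the true scores.

To describe the failure, put $q=\tau(1-\tau)$ and $\theta=(1-q)/q$. Let $\mathcal P$ be a unit rate Poisson process on $\mathbb R$, and define
$$V(u)=\sum_{x\in\mathcal P,\ x\le u}e^{-\theta(u-x)},\qquad \Xi_\tau=\max_{u\in[0,1]}\Big|\int_0^uV-u\int_0^1V\Big|,\qquad \bar\alpha(\tau)=\mathbb P(\Xi_\tau>q).$$
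We say that the FSB *breaks down along* $(n_k)$ if, for $n=n_k\to\infty$,
$$\frac{T_n^*}{\sqrt n\|\mu_n\|}\Rightarrow\Xi_\tau\quad\text{conditionally on the sample, in probability.} \tag{3}$$

**Theorem 2.1.** *Let $r\in[0,1/2)$ and $\tau\in(0,1)$. There are a process and sequences $m,p$ satisfying Assumptions 2.1 and 2.2, a fixed $\mu\ne0$, and sample sizes $n_k\to\infty$ such that, for $\mu_n=n^{-r}\mu$, the FSB breaks down along $(n_k)$.*

**Proposition 2.1.** *Suppose that Assumption 2.1 holds, that $\sqrt n\|\mu_n\|\to\infty$, and that the FSB breaks down along $(n_k)$. Then, along $(n_k)$, $T_n^*\to\infty$ in probability, and*
$$\mathbb P(T_n\ge C^*_{1-\alpha})\to0\qquad\text{for every }\alpha<\bar\alpha(\tau).$$
*Furthermore, $\bar\alpha(\tau)=\bar\alpha(1-\tau)>0$ for every $\tau$, and*
$$\liminf_{\tau\to0}\bar\alpha(\tau)\ \ge\ 1-e^{-1}\Big(1+\sum_{j\ge1}j^{-j}\Big)>0.157 .$$

Taking $r\in(1/4,1/2)$ contradicts Theorem 3.1 of PWW for every $\tau$. It contradicts their Corollary 3.2 at every level $\alpha\le0.15$ when $\tau$ is small.

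**Remark 2.1.**

(i) In the example, one score is almost equal to a multiple of a lagged other score. The change violates this relation, so a linear filter of the data reproduces the step $s_t$ almost without noise. The fitted autoregression then treats the step as a nearly integrated series with a single large residual. The bootstrap draws this residual a Poisson number of times, much as in Athreya (1987).

(ii) The proof in PWW carries a perturbation bound for the Yule–Walker estimator over to the alternative, on the grounds that $\|\hat C_0-C_0\|=O_P(n^{-1/2})$ for $r>1/4$. The sensitivity of this estimator, however, depends on the smallest eigenvalue of the covariance matrix of $\mathbf z_t$. Assumptions 2.1 and 2.2 allow this eigenvalue to be far smaller than $\|\mu_n\|^2$.

(iii) Starting the recursion in Step 3 at zero only replaces $V(0)$ by its mean $1/\theta$. The proofs are otherwise unchanged.

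## 3 Change Point Detection in a Regular Class

### 3.1 Consistency under local alternatives

The following assumption excludes the relations used in Theorem 2.1.

**Assumption 3.1.** There is $c_0>0$ such that $2\pi\mathcal F_\omega\ge c_0C_0$ for all $\omega$. There are numbers $\beta_h$ with $\sum_h(1+|h|)\beta_h<\infty$ such that
$$|\langle C_hx,y\rangle|\le\beta_h\langle C_0x,x\rangle^{1/2}\langle C_0y,y\rangle^{1/2},\qquad x,y\in\mathcal H .$$

Every white noise satisfies this assumption. It is a real restriction for dependent data. For instance, it fails in the FAR(1) model with Brownian bridge innovations simulated by PWW, where $X_t(1)$ is an exact linear function of $X_{t-1}$.

**Theorem 3.1.** *Let Assumptions 2.1(i), 2.1(ii) and 3.1 hold. Let $m,p\to\infty$ with*
$$p^4=o(\sqrt n\,\lambda_m)\qquad\text{and}\qquad p^{3/2}\|\mu_n\|^2=o(\lambda_m). \tag{4}$$
*Then $Z_n^*\Rightarrow W$ in probability. If also $\sqrt n\|\mu_n\|\to\infty$, the power tends to one at every level $\alpha\in(0,1)$.*

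Since $\alpha_m\le\lambda_m$, Assumption 2.2(ii) implies $p^7=o(\sqrt n\lambda_m^3)$. This gives the first condition in (4). It also gives $p^{3/2}n^{-1/6}=o(\lambda_m)$, and hence the following result.

**Corollary 3.1.** *Under Assumptions 2.1, 2.2 and 3.1, let $\mu_n=n^{-r}\mu$ with $\mu\ne0$ and $r\ge1/12$. Then $Z_n^*\Rightarrow W$ in probability, and the test is consistent if $r<1/2$.*

### 3.2 Sharpness of the exponent

**Theorem 3.2.** *Let $r\in[0,1/12)$ and $\tau\in(0,1)$. There are an i.i.d. Gaussian process and sequences $m,p$ satisfying Assumptions 2.1, 2.2 and 3.1, a fixed $\mu\ne0$, and sample sizes $n_k\to\infty$ such that, for $\mu_n=n^{-r}\mu$, the FSB breaks down along $(n_k)$.*

By Proposition 2.1, both conclusions of Corollary 3.1 can fail for every $r\in[0,1/12)$. The mechanism differs from that of Theorem 2.1. When $\|\mu_n\|^2$ is much larger than $\lambda_m$, the change can bring a direction with almost no noise into the estimated principal subspace.

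## References

- J. A. D. Aston and C. Kirch. Detecting and estimating changes in dependent functional data. *J. Multivariate Anal.* 109, 204–220, 2012.
- K. B. Athreya. Bootstrap of the mean in the infinite variance case. *Ann. Statist.* 15, 724–731, 1987.
- G. Baxter. An asymptotic result for the finite predictor. *Math. Scand.* 10, 137–144, 1962.
- P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods.* Springer, 1991.
- R. Cheng and M. Pourahmadi. Baxter's inequality and convergence of finite predictors of multivariate stochastic processes. *Probab. Theory Related Fields* 95, 115–124, 1993.
- C. M. Crainiceanu and T. J. Vogelsang. Nonmonotonic power for tests of a mean shift in a time series. *J. Stat. Comput. Simul.* 77, 457–476, 2007.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1–46, 1970.
- E. Hillebrand. Neglecting parameter changes in autoregressive models. Working paper, Louisiana State University, 2004.
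- S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 461–476, 1990.
- E. Paparoditis. Sieve bootstrap for functional time series. *Ann. Statist.* 46, 3510–3538, 2018.
- E. Paparoditis, L. Wegner and M. Wendler. Functional sieve bootstrap for the partial sum process with an application to change-point detection. arXiv:2408.05071, 2024.
- P. Perron. Testing for a unit root in a time series with a changing mean. *J. Bus. Econom. Statist.* 8, 153–162, 1990.
- O. Sharipov, J. Tewes and M. Wendler. Sequential block bootstrap in a Hilbert space with application to change point analysis. *Canad. J. Statist.* 44, 300–322, 2016.
- L. Torgovitski. Detecting changes in Hilbert space data based on "repeated" and change-aligned principal components. arXiv:1509.07409, 2015.
- T. J. Vogelsang. Sources of nonmonotonic power when testing for a shift in mean of a dynamic time series. *J. Econometrics* 88, 283–299, 1999.

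## A Proofs

Theorems 2.1 and 3.2 both rest on the first lemma below. Theorem 3.1 rests on the second, a bound of the type of Baxter (1962) and Cheng and Pourahmadi (1993) with constants free of the dimension.

**Lemma A.1.** *Fix $m$ and $p$. Consider a sequence of models (1) with $n\to\infty$, in which the law of $X_1,\dots,X_n$ may depend on $n$ and need not be stationary. Let $\mu_n$ be bounded, $\sqrt n\|\mu_n\|\to\infty$, and*
$$|\dot X|_2=O_P(\sqrt n),\qquad\sum_ts_t\dot X_t=O_P(\sqrt n),\qquad|\hat U|_2=o_P(\sqrt n\|\mu_n\|). \tag{5}$$
*Suppose that a linear map, which may depend on the sample but not on $t$, takes $\mathbf z_t$ to $(\sigma_t,y_t)\in\mathbb R\times\mathbb R^{mp-1}$ such that:*

*(a) $|\sigma-s|_2=o_P(1)$;*

*(b) $|y|_2=O_P(\sqrt n)$, and the smallest eigenvalue of $n^{-1}\sum_t\Delta y_t\Delta y_t^\top$ is bounded away from zero in probability;*

*(c) $\sum_t(\Delta s_t)y_{t-1}=o_P(\sqrt n)$.*

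*Then (3) holds.*

**Lemma A.2.** *Let $R_h$ be the autocovariance matrices of a stationary vector process. Suppose that $R_0=I$, that $\|R_h\|\le\beta_h$ with $\sum_h(1+|h|)\beta_h<\infty$, and that $\varphi(z)=\sum_hR_hz^h\ge c_0I$ on $|z|=1$. Let $a(z)=\sum_{j=0}^pa_jz^j$, with $a_0=I$, be the prediction error filter of order $p$, and let $\Sigma$ be the error covariance. There are $C$ and $p_0$, depending only on $c_0$ and $(\beta_h)$, such that for $p\ge p_0$,*
$$\|(a_0,\dots,a_p)\|\le C,\qquad\sup_{|z|=1}\|a(z)^{-1}\|\le C,\qquad\|a(1)^{-1}\Sigma\,a(1)^{-\top}-\varphi(1)\|\le Cp^{-1/2}.$$

### Proof of Lemma A.1

*The fitted model.* The sequence $\Delta s$ vanishes except at $t=1$, $k^*+1$ and $n+1$, where its values tend to $-(1-\tau)$, $1$ and $-\tau$. Hence, by (a),
$$q_n:=\frac{|\sigma|_2^2}n=q+o_P(1),\qquad\sum_t(\Delta\sigma_t)\sigma_{t-1}=-\tfrac12|\Delta\sigma|_2^2=-(1-q)+o_P(1).$$
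Subtract from $y$ its least squares projection on $\sigma$. The coefficient is $O_P(1)$, and so are $|\Delta\sigma|_2$ and $\max_t|\sigma_t|$. Thus (b) and (c) are preserved, and we may assume $\sum_t\sigma_ty_t=0$.

The sample covariance of $(\sigma_t,y_t)$ is now $\Gamma=\operatorname{diag}(q_n,G)$, with $G\ge(4n)^{-1}\sum_t\Delta y_t\Delta y_t^\top$. So $G$ and $G^{-1}$ are $O_P(1)$. In particular, the linear map is invertible with probability tending to one.

In companion form, the Yule–Walker fit is the least squares regression of $\mathbf z_t$ on $\mathbf z_{t-1}$ over $t\in\mathbb Z$. This regression is equivariant under invertible linear maps. Write it as
$$\Delta\sigma_t=-\frac{\theta_n}n\sigma_{t-1}+By_{t-1}+\eta_t,\qquad\Delta y_t=\gamma\sigma_{t-1}-Ky_{t-1}+\eta_t'. \tag{6}$$
Because $\Gamma$ is block diagonal, the coefficients are explicit:

- $\theta_n=|\Delta\sigma|_2^2/(2q_n)=\theta+o_P(1)$.
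- $B=n^{-1}\sum_t(\Delta\sigma_t)y_{t-1}^\top G^{-1}=o_P(n^{-1/2})$, by (a), (b) and (c).
- $\gamma=-(nq_n)^{-1}\sum_ty_t\Delta\sigma_t=O_P(n^{-1/2})$.
- $KG=-n^{-1}\sum_t(\Delta y_t)y_{t-1}^\top$ has symmetric part $(2n)^{-1}\sum_t\Delta y_t\Delta y_t^\top$, so $K^{-1}=O_P(1)$.

The first equation in (6) now gives $|\eta-\Delta s|_2=o_P(1)$.

Write $z_t=\nu\sigma_t+Qy_t$. By orthogonality, $Q=O_P(1)$ and $nq_n\nu=\sum_t\sigma_t(\dot X_t+s_t\mu_n-\hat U_t)$. By (5) and (a), it follows that $\nu=\mu_n+o_P(\|\mu_n\|)$.

*The bootstrap series.* On events of probability arbitrarily close to one, all these bounds hold with deterministic constants and null sequences. We condition on samples in such events.

The image $(\sigma_t^*,y_t^*)$ of $\mathbf z_t^*$ satisfies (6), driven by the centered versions of $(\eta_{I_t},\eta'_{I_t})$. If $F$ is the fitted transition matrix, then $\Gamma=F\Gamma F^\top+\hat\Sigma$, where $\hat\Sigma$ is $n^{-1}$ times the sum of all residual outer products. The covariance of the resampled residuals is at most $\frac n{n-p}\hat\Sigma$. Therefore the stationary covariance of $(\sigma_t^*,y_t^*)$ is at most $\frac n{n-p}\Gamma$, which is bounded.

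Fix an integer $H\ge1$. Summing the second recursion over $-Hn<t\le j$ gives
$$K\sum y^*_{t-1}=\gamma\sum\sigma^*_{t-1}+\sum\eta_t'^*-y_j^*+y^*_{-Hn}.$$
By the variance bound and Doob's inequality, each term on the right is $O_{P^*}(\sqrt n)$ uniformly in $j\le n$. Consequently
$$\max_{j\le n}\Big\|\sum_{-Hn<t\le j}y^*_{t-1}\Big\|=O_{P^*}(\sqrt n). \tag{7}$$

For $p<t\le n$ we have $\Delta s_t=1\{t=k^*+1\}$. The first recursion therefore reads
$$\sigma_t^*=\Big(1-\frac{\theta_n}n\Big)\sigma^*_{t-1}+1\{I_t=k^*+1\}-\frac1{n-p}+r_t .$$
Here $r_t$ is the sum of $By^*_{t-1}$ and the centered version of $(\eta-\Delta s)_{I_t}$. By (7) and Doob's inequality, the partial sums of $r_t$ over $(-Hn,n]$ are uniformly $o_{P^*}(1)$.

Solve this recursion from time $-Hn$. By summation by parts, the $r_t$ contribute $o_{P^*}(1)$ uniformly. At times $t\ge0$, the contribution of the starting value has $L^2$ norm $O(e^{-\theta H})$ for large $n$. The points $t/n$ with $I_t=k^*+1$ converge to $\mathcal P$ on $[-H,1]$. Letting $n\to\infty$ and then $H\to\infty$, we obtain, in the uniform topology on $[0,1]$,
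$$\frac1n\sum_{t=1}^{\lfloor nu\rfloor}\sigma_t^*\Rightarrow\int_0^u\big(V-1/\theta\big).$$

Finally, $Y_t^*=\nu\sigma_t^*+Qy_t^*+U_t^*$. The partial sums of the last two terms are uniformly $O_{P^*}(\sqrt n)=o_{P^*}(n\|\mu_n\|)$. The constant $1/\theta$ cancels in the CUSUM statistic, and (3) follows. ∎

### Proof of Theorem 2.1

*Step 1: Construction.* For an increasing sequence of integers $n_k$, put $p_k=k^3+3$, $h_1=1$, and
$$\kappa_k=h_{k+1}=n_k^{-2},\qquad\epsilon_k=\frac{\log^2n_k}{n_k},\qquad\epsilon_k'=\frac{\log n_k}{\sqrt{n_k}} .$$
Call $(n_k)$ admissible if, for all $k$, we have $n_{k+1}\ge2n_k$, $\max(\epsilon_k,\epsilon'_k)\le1/4$ and $18h_{k+1}^2\le4^{-k}h_k^2$. For $n_k\le n<n_{k+1}$, take $m=3k$ and $p=p_k$.

Let the $J_t$ be i.i.d. with $\mathbb P(J_t=k)=4^{-k}$ for $k\ge1$ and $\mathbb P(J_t=0)=2/3$. Let the $g^{(k)}_{i,t}$, $i=1,2,3$, be i.i.d. standard normal and independent of the $J_t$. With $\kappa_0=1$, define
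$$w^{(k)}_{i,t}=\kappa_{J_{t-1}}\big(1\{J_t=k\}+\kappa_k1\{J_t\ne k\}\big)\,g^{(k)}_{i,t}.$$
These are mutually uncorrelated white noises and are jointly 1-dependent. They satisfy $|w|\le|g|$ and have variances $\omega_k\in[\frac234^{-k},1]$. By considering the cases $J_{t-1}=k$ and $J_{t-1}\ne k$, we see that
$$|w^{(k)}_{3,t-1}\,w^{(j)}_{i,t}|\le\kappa_k\,|g^{(k)}_{3,t-1}\,g^{(j)}_{i,t}|\qquad\text{for all }i,j. \tag{8}$$

The $k$th block of scores is, with superscripts omitted,
$$c_t=w_{1,t},\qquad a_t=c_{t-1}-c_{t-2}+\epsilon_k'w_{2,t},\qquad b_t=\tfrac12a_{t-p_k+1}+\epsilon_kw_{3,t}. \tag{9}$$
For an orthonormal basis $(v_j)$ of $\mathcal H$, set
$$X_t=\sum_kh_k\big(a_t^{(k)}v_{3k-2}+c_t^{(k)}v_{3k-1}+b_t^{(k)}v_{3k}\big),\qquad\mu=\sum_kh_kv_{3k}.$$

*Step 2: Assumptions 2.1, 2.2(i) and 2.2(iii).* The coordinates of $X_t$ are uncorrelated at lag zero. In block $k$ their variances are $h_k^2\omega_k$ times $2+\epsilon_k'^2$, $1$ and $\frac12+\frac14\epsilon_k'^2+\epsilon_k^2$. Admissibility gives $\lambda_{3k+1}\le\lambda_{3k}/2$. So the $v_j$ are the eigenfunctions of $C_0$ in strictly decreasing order of the eigenvalues.

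Block $k$ at time $t$ is a function of the i.i.d. inputs $(J_u,g_u)$ with $t-p_k-2\le u\le t$, and $\sum_kh_kp_k^3<\infty$. This gives pure nondeterminism, approximability and the summability of $(1+|h|)\|C_h\|_N$. A joint cumulant of four coordinates from blocks $k_1,\dots,k_4$ is $O(h_{k_1}\cdots h_{k_4})$, and it vanishes unless all lags are $O(\max_ip_{k_i})$. The nuclear norms of the cumulant operators therefore sum to at most a constant times $(\sum_kh_kp_k^3)^4$.

The operator $\mathcal F_\omega$ is block diagonal. Each block is nonsingular because the system (9) is triangular. For $m\ge K+2$, the first $K$ innovations are nonzero multiples of the $w$'s. They do not depend on $m$ and have no atoms. This proves Assumption 2.1.

By (9), the first $3k$ scores form a VAR($p_k-1$). So Assumption 2.2(iii) holds trivially, and (i) is clear.

*Step 3: Adapted coordinates.* Fix $k$ and $n_1,\dots,n_{k-1}$. In Steps 3 to 5 we consider an arbitrary sequence of admissible continuations with $N:=n_k\to\infty$, together with arbitrary sample sizes $n\ge N$. Constants may depend on $k$ and $n_1,\dots,n_{k-1}$. We drop the index $k$, so $a,b,c,w_i$ refer to block $k$.

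Let $\xi_t$ be the vector of the first $3k$ scores with the fixed factors $h_j$ removed, and let $e_t$ be its innovation. Removing these factors changes $\|\tilde A-A\|_F$ by at most a constant factor.

Let $E$ be the event that $J_t\ne k$ whenever $|t|\le3p$ or $|t-n|\le3p$. Its probability $(1-4^{-k})^{12p+2}$ is a positive constant. We work conditionally on $E$, which preserves all $O_P$ bounds.

On $E$, the variables $a_t,b_t,c_t$ are $O_P(\kappa)$ whenever $t$ is within $p+1$ of $0$ or of $n$. Summing (9) therefore gives
$$\bar c=O_P(n^{-1/2}),\qquad\bar a=O_P(\epsilon'n^{-1/2}),\qquad\bar b-\tfrac12\bar a=O_P(\epsilon n^{-1/2}). \tag{10}$$

Define an invertible linear map $L$ on $(\xi_t,\dots,\xi_{t-p+1})$ as follows:

- Replace $b_t$ by $(b_t-\frac12a_{t-p+1})/\epsilon=w_{3,t}$, and list this coordinate first.
- For $0\le j\le p-3$, replace $a_{t-j}$ by $(a_{t-j}-c_{t-j-1}+c_{t-j-2})/\epsilon'=w_{2,t-j}$.
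- Keep all other coordinates.

Call the result $x_t^0$. Its first coordinate is uncorrelated with the others.

As $N\to\infty$, the coefficients expressing $x_t^0$ in terms of lagged $w$'s converge to a matrix of full row rank. For the earlier blocks this follows from triangularity. The retained coordinates of block $k$ become $c_t,\dots,c_{t-p+1}$ and nonzero multiples of $c_{t-i}-c_{t-i-1}$, $p-1\le i\le2p-1$, which are linearly independent. Differencing is injective on moving averages of bounded length. Hence the covariance matrices of both $x^0_t$ and $\Delta x^0_t$ are bounded and uniformly positive definite.

Let $x_t=L(\dot\xi_t,\dots,\dot\xi_{t-p+1})$. By (10), for $p\le t\le n$ the difference $x_t-x_t^0$ is a vector of order $O_P(n^{-1/2})$ that does not depend on $t$. Near the ends of the sample we have $\dot a_t,\dot b_t=O_P(\kappa+\epsilon'n^{-1/2})=O_P(\epsilon)$ and $\dot c_t=O_P(\epsilon')$. So $x_t=O_P(1)$ at the $2p-2$ remaining times at which it can be nonzero.

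*Step 4: Assumptions 2.2(ii) and 2.2(iv).* Let $\check e_t=\dot\xi_t-\sum_{j\le p}A_j\dot\xi_{t-j}$. For $p<t\le n$ it equals $e_t$ plus a constant of order $O_P(n^{-1/2})$. At the other times it is $O_P(1)$ or zero. We have
$$\tilde A-A=S\,\hat M^{-1}L,\qquad S=\frac1n\sum_t\check e_tx_{t-1}^\top,\qquad\hat M=\frac1n\sum_tx_tx_t^\top .$$
By Step 3, finite dependence and bounded fourth moments,
$$\hat M=\operatorname{Cov}(x_t^0)+O_P(n^{-1/2}),\qquad S=\frac1n\sum_{t=p+1}^ne_tx_{t-1}^{0\top}+O_P(n^{-1}).$$
The summands in the last sum are martingale differences, so $S=O_P(n^{-1/2})$. By (8), the first column of $S$ is $O_P(\kappa n^{-1/2}+n^{-1})$.

The off-diagonal entries in the first column of $\hat M^{-1}$ are $O_P(n^{-1/2})$. So the first column of $S\hat M^{-1}$ is also $O_P(\kappa n^{-1/2}+n^{-1})$, and its other columns are $O_P(n^{-1/2})$. The first row of $L$ is $O(1/\epsilon)$ and its other rows are $O(1/\epsilon')$. Thus
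$$\|\tilde A-A\|_F=O_P\Big(\frac\kappa{\epsilon\sqrt n}+\frac1{\epsilon n}+\frac1{\epsilon'\sqrt n}\Big)=O_P\Big(\frac1{\log N}\Big). \tag{11}$$
The numbers $\lambda_m$ and $\alpha_1,\dots,\alpha_m$ are bounded away from zero. So the expression in Assumption 2.2(ii) is $O(n^{-1/2})$.

*Step 5: The effect of the change.* Now take $n=N$ and $\rho=N^{-r}$. We verify the conditions of Lemma A.1.

Each coordinate of $X_t$ is $h_j$ times a combination of at most four shifted white noises with coefficients bounded by one. This gives the first two conditions in (5). Let $P$ be the projection onto the span of $v_1,\dots,v_{3k}$. Since $\sum_{j>k}h_j\le2N^{-2}$, (2) gives $|\hat U|_2=O_P(N^{-3/2})$, which implies the third.

The coordinates of $Pz_t=P\dot Y_t-P\hat U_t$, with the factors $h_j$ removed, form the vector
$$\zeta_t=\dot\xi_t+\rho s_t\iota+d_t,\qquad|d|_2=O_P(N^{-3/2}).$$
Here $\iota$ has ones in the $b$-positions of all $k$ blocks and zeros elsewhere. Apply $L$ to $(\zeta_t,\dots,\zeta_{t-p+1})$. Let $\sigma_t$ be $\epsilon/\rho$ times the first coordinate, and let $y_t$ consist of the other coordinates. Then
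$$|\sigma-s|_2=O_P\Big(\frac{\epsilon\sqrt N+N^{-3/2}}\rho\Big)=O_P\big(N^{r-1/2}\log^2N\big)=o_P(1),$$
which is (a).

The vector $y_t$ is the corresponding part of $x_t$, plus terms $\rho s_{t-j}$ in the retained $b$-coordinates, plus an error of $|\cdot|_2$-norm $o_P(1)$. Hence $|y|_2=O_P(\sqrt n)$. Up to an error of $|\cdot|_2$-norm $O_P(1)$, $\Delta y_t$ equals the corresponding part of $\Delta x_t^01\{1\le t\le n\}$. So (b) follows from Step 3. Condition (c) holds because $y_0=0$ and $y_{k^*},y_n=O_P(1)$. Lemma A.1 gives (3), conditionally on $E$.

*Step 6: Choice of $(n_k)$.* The sequence in Steps 3 to 5 was arbitrary. We can therefore choose $n_k$, recursively in $k$, so large that the following hold for every admissible continuation, with $m=3k$ and $p=p_k$:

- For all $n\ge n_k$, the expression in Assumption 2.2(ii) is at most $1/k$.
- For all $n\ge n_k$, $\mathbb P(m^4p^2\|\tilde A-A\|_F>1\mid E)\le1/k$.
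- For $n=n_k$, the bounded Lipschitz distance between the two laws in (3) exceeds $1/k$ with probability at most $1/k$, given $E$.

Since $\mathbb P(E^c)\le(12p_k+2)4^{-k}\to0$, Assumption 2.2 holds along the full sequence of sample sizes, and (3) holds along $(n_k)$. ∎

### Proof of Proposition 2.1

The process $V$ is positive and strictly decreasing between its jumps. Hence $\Xi_\tau>0$ almost surely, and (3) gives $T_n^*\to\infty$.

Under Assumption 2.1 the CUSUM statistic of the $X_t$ is $O_P(1)$, so $T_n/(\sqrt n\|\mu_n\|)\to q$ in probability. If $\alpha<\bar\alpha(\tau)$, choose $q'>q$ with $\mathbb P(\Xi_\tau>q')>\alpha$. By (3), with probability tending to one,
$$C^*_{1-\alpha}\ge q'\sqrt n\|\mu_n\|>T_n.$$

The symmetry of $\bar\alpha$ is clear. Suppose that $\mathcal P$ has no point in $(0,\frac12]$ and $j$ points in $(\frac12,\frac34]$. Taking $u=\frac12$ gives $\Xi_\tau\ge je^{-\theta/2}/8-V(0)/4$. This event has positive probability for every $j$ and is independent of $V(0)$. So $\bar\alpha(\tau)>0$.

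Let $\mathcal N(u)$ count the points of $\mathcal P$ in $(0,u]$. Then $\theta\int_0^uV=\mathcal N(u)-V(u)+V(0)$, and $\mathbb EV(u)=1/\theta\to0$ as $\tau\to0$. Since $\theta q<1$, taking maxima over finer and finer finite sets of $u$ yields
$$\liminf_{\tau\to0}\bar\alpha(\tau)\ge\mathbb P\Big(\sup_{u\in[0,1]}|\mathcal N(u)-u\mathcal N(1)|>1\Big).$$
Given $\mathcal N(1)=j\ge1$, the supremum is at most one exactly when the $i$th point lies in $[(i-1)/j,\,i/j]$ for every $i$. This has probability $j!/j^j$. Summing over $j$, and including $j=0$, gives the stated bound. ∎

### Proof of Theorem 3.2

Choose $\phi\in(2r,1/6)$, and let $p_k$ and $h_k$ be as in the proof of Theorem 2.1. Let the $X_t$ be i.i.d. centered Gaussian with eigenvalues
$$\lambda_{2k-1}=n_k^{-\phi},\qquad\lambda_{2k}=n_k^{-4},$$
where $n_k$ grows so fast that $\lambda_{j+1}\le\lambda_j/2$ for all $j$. Put $\mu=\sum_kh_kv_{2k}$. For $n_k\le n<n_{k+1}$, take $m=2k-1$ and $p=p_k$. Assumptions 2.1, 3.1, 2.2(i) and 2.2(iii) clearly hold.

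As before, fix $k$ and $n_1,\dots,n_{k-1}$, and let $N=n_k\to\infty$ and $n\ge N$. The expression in Assumption 2.2(ii) is $O(N^{3\phi}n^{-1/2})=o(1)$. Standardizing the scores shows that $\|\tilde A-A\|_F=O_P(N^{\phi/2}n^{-1/2})=o_P(1)$. By the recursive choice of Step 6 above, it remains to verify the conditions of Lemma A.1 for $n=N$. Put $\rho=N^{-r}$, so that $\lambda_m=o(\rho^2)$.

Define $\mathbf Y:\mathcal H\to\mathbb R^n$ by $\mathbf Yx=(\langle\dot Y_t,x\rangle)_t$. Its columns are $\mathbf Yv_j=\dot\xi_j+\rho\langle\mu,v_j\rangle s$. Let $P$ be the projection onto the span of $v_1,\dots,v_{m-1},v_{m+1}$. Put $\mathbf Y_0=\mathbf YP$ and $\mathbf Y_1=\mathbf Y(I-P)$, and let $\Pi_0$ be the projection onto the range of $\mathbf Y_0$.

The operator $\mathbf Y_1$ consists of the column $\dot\xi_m$, which is independent of $\Pi_0$, and of columns of total Hilbert–Schmidt norm $O_P(N^{-3/2})$. Thus
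$$\|\mathbf Y_1\|_{HS}=O_P(\sqrt{n\lambda_m}),\qquad\|\Pi_0\mathbf Y_1\|=O_P(\sqrt{\lambda_m}).$$
The first bound and (2) give the last condition in (5). The other two conditions in (5) are immediate.

The vectors $s/\sqrt n$ and $\dot\xi_j/\sqrt n$, $j<m$, are asymptotically orthogonal with positive limiting norms. Moreover, $|\dot\xi_{m+1}|_2=O_P(N^{-3/2})$, and $\langle\mu,v_{m+1}\rangle=h_k$ is fixed. So, with probability tending to one, $\mathbf Y_0$ has $m$ singular values of size at least $c\sqrt n\rho$, for some constant $c>0$.

Let $\Pi$ be the projection onto the first $m$ eigenvectors of $\mathbf Y\mathbf Y^*=\mathbf Y_0\mathbf Y_0^*+\mathbf Y_1\mathbf Y_1^*$. Its range consists of the sequences $(\langle z_t,x\rangle)_t$, $x\in\mathcal H$. We argue as in Davis and Kahan (1970). For $D=(I-\Pi)\Pi_0$,
$$D\,\mathbf Y_0\mathbf Y_0^*=(I-\Pi)\mathbf Y\mathbf Y^*D-(I-\Pi)\mathbf Y_1\mathbf Y_1^*\Pi_0 .$$
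By Weyl's inequality, $\|(I-\Pi)\mathbf Y\mathbf Y^*\|\le\|\mathbf Y_1\|^2$. Hence
$$\|D\|\big(c^2n\rho^2-\|\mathbf Y_1\|^2\big)\le\|\mathbf Y_1\|\,\|\Pi_0\mathbf Y_1\|,$$
and so $\|D\|=O_P\big(\lambda_m/(\sqrt n\rho^2)\big)=o_P(n^{-1/2})$.

The vectors $s$ and $\dot\xi_j$, $j<m$, have norms $O_P(\sqrt n)$ and lie within $o_P(1)$ of the range of $\mathbf Y_0$. Therefore $\sigma:=\Pi s$ satisfies (a), and $|\Pi\dot\xi_j-\dot\xi_j|_2=o_P(1)$ for $j<m$. Extend these sequences by zero, and let $y_t$ have the $mp-1$ coordinates
$$(\Pi\dot\xi_j)_{t-i}\quad(j<m,\ 0\le i\le p-1),\qquad\sqrt n\,\Delta\sigma_{t-i}\quad(0\le i\le p-2).$$
Then $(\sigma_t,y_t)$ is a linear function of $\mathbf z_t$.

Up to errors of $|\cdot|_2$-norm $o_P(1)$, the coordinates of $y/\sqrt n$ are shifts of $\dot\xi_j/\sqrt n$ and of $\Delta s$. All shifts of these sequences by $0,\dots,p$ steps are asymptotically orthogonal and have positive limiting norms. This gives (b). It also gives (c), because $y_{t-1}$ contains only shifts by at least one step. ∎

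### Proof of Lemma A.2

Let $\Gamma=(R_{l-j})_{j,l=0}^p$, so that $c_0I\le\Gamma\le CI$. The block row $\mathbf a=(a_0,\dots,a_p)$ is $\Sigma$ times the first block row of $\Gamma^{-1}$, and $c_0I\le\Sigma\le I$. Hence $\|\mathbf a\|\le C$.

We use a commutator identity familiar from the theory of matrices with off-diagonal decay (Jaffard, 1990). With $D=\operatorname{diag}(jI)_{j=0}^p$,
$$\Gamma^{-1}D-D\Gamma^{-1}=\Gamma^{-1}(D\Gamma-\Gamma D)\Gamma^{-1},\qquad\|D\Gamma-\Gamma D\|\le\sum_h|h|\beta_h .$$
The first block row of $D\Gamma^{-1}$ is zero, so $\|(ja_j)_j\|=\|\mathbf aD\|\le C$. By the Cauchy–Schwarz inequality, $\|a(z)\|\le C$ on $|z|=1$.

Write $a(z)\varphi(z)=\sum_lb_lz^l$, where $b_l=\sum_ja_jR_{l-j}$. The Yule–Walker equations say that $b_0=\Sigma$ and $b_1=\dots=b_p=0$. Splitting $l=j+(l-j)$ shows that the block row $(lb_l)_{l\in\mathbb Z}$ has norm at most $C$. Therefore $g(z)=\sum_{l>p}b_lz^l$ satisfies $\|g(z)\|\le Cp^{-1/2}$ on $|z|=1$.

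The Hermitian function $a\varphi a^*$ has constant term $\Sigma$, and its part with positive powers of $z$ is $ga^*$. Thus
$$a\varphi a^*=\Sigma+ga^*+ag^*=\Sigma+O(p^{-1/2}).$$
Since $\Sigma\ge c_0I$ and $\varphi\le CI$, this bounds $a(z)^{-1}$ for large $p$. Taking $z=1$ gives the last claim. ∎

### Proof of Theorem 3.1

*The fitted model.* Let $\hat C_h=n^{-1}\sum_t\dot Y_t\otimes\dot Y_{t+h}$ and $d_n=\max_{0\le h\le p}\|\hat C_h-C_h\|$. By Assumption 2.1(i) and the cumulant expansion of fourth moments, uniformly in $h$,
$$\mathbb E\Big\|\frac1n\sum_{t=1}^{n-h}(X_t\otimes X_{t+h}-C_h)\Big\|_{HS}^2+\mathbb E\Big\|\frac1n\sum_ts_t\dot X_{t\pm h}\Big\|^2=O(n^{-1}).$$
Centering and the bias $hC_h/n$ contribute $O_P(n^{-1/2})$. Hence $d_n=O_P(\sqrt{p/n}+\|\mu_n\|^2)$, and (4) gives
$$p^{3/2}d_n/\lambda_m=o_P(1). \tag{12}$$

On the range of $\hat P$, the operator $G=\hat PC_0\hat P$ satisfies $G\ge\lambda_m-2d_n\ge\lambda_m/2$ with probability tending to one. By Assumption 3.1, the matrices $R_h=G^{-1/2}\hat PC_h\hat PG^{-1/2}$ satisfy the conditions of Lemma A.2, whatever $\hat P$ is.

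We work with the normalized scores $G^{-1/2}z_t$. Their sample autocovariances differ from $R_h$ by at most $2d_n/\lambda_m$, so the block Toeplitz matrices differ by $O(pd_n/\lambda_m)$. Let $\hat a$ and $\hat\Sigma$ be the fitted filter and error covariance. Their coefficients obey the same perturbation bound. By (12),
$$\|\hat\Sigma-\Sigma\|+\sup_{|z|=1}\|\hat a(z)-a(z)\|=O(p^{3/2}d_n/\lambda_m)=o_P(1).$$
So, with probability tending to one, the first two bounds of Lemma A.2 also hold for $\hat a$.

The normalized residuals satisfy $\|\hat e_t\|^2\le C\lambda_m^{-1}\sum_{j=0}^p\|\dot Y_{t-j}\|^2$. They also satisfy $\sum_t\hat e_t=0$ and $n^{-1}\sum_t\hat e_t\hat e_t^\top=\hat\Sigma$. Omitting the $2p$ boundary residuals and recentering changes the covariance by $O_P(p^2/(n\lambda_m))=o_P(1)$. Therefore
$$\|\operatorname{Cov}^*(e_t^*)-\Sigma\|=o_P(1),\qquad\mathbb E^*\|e_t^*\|^4=O_P(p^2/\lambda_m^2). \tag{13}$$

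*Reduction to independent summands.* The normalized bootstrap scores are $\tilde z_t=\sum_{j\ge0}\Psi_je^*_{t-j}$, where $\hat a(z)^{-1}=\sum_j\Psi_jz^j$. Parseval's identity gives $\sum_j\|\Psi_jx\|^2\le C\|x\|^2$. Hence
$$\mathbb E^*\|\tilde z_t\|^4\le3\Big(\sum_j\mathbb E^*\|\Psi_je_0^*\|^2\Big)^2+\sum_j\mathbb E^*\|\Psi_je_0^*\|^4\le C\,\mathbb E^*\|e_0^*\|^4 .$$
It follows that $\max_{-p<t\le n}\|\tilde z_t\|$ is of order $n^{1/4}p^{1/2}\lambda_m^{-1/2}$. Summing the recursion $\sum_j\hat a_j\tilde z_{t-j}=e_t^*$ gives
$$\max_{k\le n}\Big\|\hat a(1)\sum_{t=1}^k\tilde z_t-\sum_{t=1}^ke_t^*\Big\|\le Cp^{3/2}\max_{-p<t\le n}\|\tilde z_t\|.$$
The right side is of order $n^{1/4}p^2\lambda_m^{-1/2}$, which is $o(\sqrt n)$ by (4).

By (2), $n^{-1}|\hat U|_2^2=O_P(\sum_{j>m}\lambda_j+\|\mu_n\|^2)=o_P(1)$. So the $U_t^*$ are negligible by Doob's inequality. Thus $Z_n^*$ is uniformly close to the normalized partial sum process of the conditionally i.i.d. centered variables
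$$\zeta_t^*=G^{1/2}\hat a(1)^{-1}e_t^*.$$

*The limit.* By Lemma A.2 and (13), the covariance of $\zeta_t^*$ is $G^{1/2}(\varphi(1)+o_P(1))G^{1/2}$, with the error in operator norm. Since $\operatorname{tr}G\le\operatorname{tr}C_0$, this equals $\hat PC_W\hat P+o_P(1)$ in nuclear norm. For each fixed $j$,
$$\lambda_j\|(I-\hat P)v_j\|=\|(I-\hat P)C_0v_j\|\le\lambda_{m+1}+2d_n=o_P(1).$$
As $C_W$ is nuclear, the covariance of $\zeta^*_t$ converges to $C_W$ in nuclear norm, in probability.

Also $\mathbb E^*\|\zeta_t^*\|^4=o_P(n)$, by (13) and (4). Donsker's theorem for triangular arrays gives convergence of the projections onto $v_1,\dots,v_K$ for every $K$. By Doob's inequality and the nuclear norm convergence, the remaining coordinates are negligible as $K\to\infty$. Hence $Z_n^*\Rightarrow W$ in probability.

In particular, $C^*_{1-\alpha}=O_P(1)$. Since $T_n\ge q\sqrt n\|\mu_n\|-O_P(1)$, the power tends to one whenever $\sqrt n\|\mu_n\|\to\infty$. ∎
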